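\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pj}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\thbox}{\widehat{\theta}^{\mathrm{box}}}
\newcommand{\tom}{\widetilde{\omega}}
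\newcommand{\tail}{\overline{\Phi}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\Argmin}{Argmin}

\title{The Exact Prediction Risk of the Anti-sparsity Prior\\ under an Arbitrary Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_\infty$ penalty favours vectors with many entries of maximal modulus. We ask how much such a saturated entry is worth for prediction. When the signs of the entries are random, the answer is half a degree of freedom, however correlated the covariates are. This comes from an identity in law which holds for every design, every noise vector, every convex loss and every signal amplitude: the error of the box-constrained estimator is distributed as the fit of pure noise over a random centered box. With $p$ covariates, $s$ saturated entries and Gaussian noise, we prove that the penalized estimator and the low-temperature exponentially weighted aggregate satisfy a sharp oracle inequality with leading remainder $\sigma^2(p-s/2)/n$. It needs no compatibility factor and no other condition on the design. For designs in general position with $p-s/2$ below the sample size, no tuning improves this constant. We also obtain an exact formula, valid for every design, for the probability that the box relaxation recovers a binary vector.
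\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem statement}
We observe
\begin{equation}\label{eq:obs}
y=X\theta_0+\xi ,
\end{equation}
where $X\in\RR^{n\times p}$ is a deterministic design and $\xi$ is a noise vector of level $\sigma$. The \emph{saturation support} of $\theta_0$ is the set $I$ of indices $j$ with $|\theta_{0j}|=\norm{\theta_0}_\infty$, and $\theta_0$ is called anti-sparse when $s=|I|$ is large. Binary vectors are the extreme case $s=p$. The model subspace that the $\ell_\infty$ norm attaches to $\theta_0$ has dimension $p-s+1$.

Luu, Fadili and Chesneau \cite{LFC} include this prior in their study of oracle inequalities for low-complexity penalties. Their remainder is of order $\sigma^2p/n$, divided by a squared compatibility factor of the design \cite[Section~4.3.4]{LFC}. Their lower bound is of order $\sigma^2(p-s)/n$ \cite[Section~4.4]{LFC}. The upper bound is no better than the risk of ordinary least squares, and the lower bound vanishes for binary vectors. This leaves a basic question. \emph{How much does a saturated entry save in prediction, and how does the saving depend on the design?}

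\subsection{Penalized, aggregated and constrained estimators}
Let $\ell:\RR^n\to\RR$ be a convex loss, and put $V(\theta)=\ell(y-X\theta)+\lambda\norm{\theta}_\infty$. For $\lambda>0$, the penalized estimator and the exponentially weighted aggregate (EWA) at temperature $\beta>0$ are
\begin{equation}\label{eq:est}
\hth_{\lambda,0}\in\Argmin_{\theta\in\RR^p}V(\theta),
\qquad
\hth_{\lambda,\beta}=\frac{\int\theta\, e^{-V(\theta)/\beta}d\theta}{\int e^{-V(\theta)/\beta}d\theta}.
\end{equation}
We use the EWA only with the quadratic loss $\ell=\frac12\norm{\cdot}_2^2$. For that loss and $\lambda=0$, both symbols denote a least squares estimator. We do not divide by $n$, so our $\lambda$, $\beta$ and risks are $n$ times those of \cite{LFC}. We also consider the constrained form
\begin{equation}\label{eq:box}
\thbox_r\in\Argmin_{\norm{\theta}_\infty\le r}\ \ell(y-X\theta),
\end{equation}
known in communications as the box relaxation. If \eqref{eq:box} has several solutions, $\thbox_r$ denotes the one closest to $\theta_0$. This convention does not affect $X\thbox_r$ when $\ell$ is strictly convex, and it is void if $X$ is also injective.

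\subsection{Contributions}
We take the signs of the entries of $\theta_0$ uniformly at random. Their moduli and the design are arbitrary. Let $R$ consist of the unsaturated indices and a random half of the saturated ones, so that
\[
d:=\EE|R|=p-s/2 .
\]
Our results say that $\ell_\infty$ regularization performs like least squares on the columns in $R$, with the other entries of $\theta_0$ revealed.
\begin{itemize}
\item We determine the law of $\thbox_r-\theta_0$ exactly, in finite samples and at every amplitude (Theorem~\ref{thm:law}). Under Gaussian noise, it follows that every convex function of the prediction error has expectation at most that for least squares on $R$, with equality in the limit of large amplitude (Theorem~\ref{thm:box}).
\item For every design, we give a deterministic $\lambda$ for which both estimators in \eqref{eq:est} satisfy a sharp oracle inequality with remainder $\sigma^2(d+O(\sqrt d))+2p\beta$ (Theorem~\ref{thm:soi}). In the well-specified model, an explicit tuning rule achieves the same leading term, and uses the design only through its range (Theorem~\ref{thm:tuning}).
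\item We show that, as long as the columns in $R$ do not span the range of $X$, no choice of $\lambda$ and of a bounded temperature beats least squares on $R$ at large amplitude. This holds even if the choice depends on the data and on $\theta_0$ (Theorem~\ref{thm:lower}).
\item For binary vectors, we compute the probability of exact recovery and bound the bit error rate, for every design and noise level. For Gaussian designs, we find a window above $n=p/2$ in which the Poisson limit for the number of errors gives way to a Poisson--lognormal one (Section~\ref{subsec:signs}).
\end{itemize}
The average over signs cannot be dropped. For a fixed sign pattern the risk can be close to $\frac12\sigma^2\log p$ or close to $\sigma^2p$, depending on the design (Example~\ref{ex:signs}).

\subsection{Relation to previous work}
The number $p-s/2$ is the statistical dimension of the descent cone of the $\ell_\infty$ norm \cite{ALMT}. It gives the low-noise risk for the identity design \cite{OH}. At a fixed noise level, precise results are asymptotic and concern special ensembles. They cover i.i.d.\ Gaussian designs \cite{TAH,TXH,HuLu}, and universality classes of nearly deterministic matrices with random column signs, under delocalization conditions \cite{DSL}.

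The closest results for general designs are geometric. Without noise, the probability of recovering a point of the cube is given by a binomial formula \cite{DT,MR}. The Klivans--Swartz formula \cite{KS} computes the sum of the conic intrinsic volumes of the chambers of any hyperplane arrangement, and Kabluchko \cite{Kab} proved a version for the projections of a fixed point. The mean squared prediction error of \eqref{eq:box} in the limit of vanishing Gaussian noise can be derived from these formulas. A correspondence between minimizers over orthants and minimizers over coordinate subspaces also underlies the theory of unique sink orientations \cite{SW,GS}. Our Lemma~\ref{lem:cone} is a form of it.

All these geometric statements concern cones. What we add is an identity for the box itself, which is what a signal of finite amplitude requires, and the treatment of the estimators \eqref{eq:est}, which do not know that amplitude. The mechanism is the additivity of the nearest point map, which is classical in the theory of curvature measures \cite[Chapter~4]{Sch}. We also borrow three ideas from statistics: oracle inequalities whose remainder is a distance to a subdifferential or normal cone \cite{OH,BelShape}, integration by parts for the EWA \cite{DGP,LFC}, and lower bounds through large signals \cite{BelBias}.

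\subsection{Paper organization}
Section~\ref{sec:setting} contains the assumptions and the geometric lemmas. Section~\ref{sec:law} gives the law of the error for a general loss. Section~\ref{sec:lin} treats the quadratic loss, with applications and a discussion of optimality. Standard probabilistic tools are stated in Appendix~\ref{sec:prob}, and Appendix~\ref{sec:kkt} derives the optimality conditions that we use for the EWA.

\subsection{Notations}
The columns of $X$ are $X_1,\dots,X_p$. For $A\subset\{1,\dots,p\}$, $X_A$ is obtained from $X$ by replacing the columns outside $A$ by zero, and $X_A^+$ is its pseudo-inverse. We write $\Pj_A$ for the orthogonal projector onto the range of $X_A$, $\calE_A$ for the orthogonal complement of that range, and $\Pj$ for the projector onto the range of $X$. The design is \emph{in general position} if any $\min(n,p)$ columns are linearly independent. The Euclidean projection onto a closed convex set $K$ is $\Pi_K$. The upper tail of the standard normal law is $\tail$.

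\section{Estimation with the anti-sparsity penalty}\label{sec:setting}

\subsection{Assumptions}
\begin{enumerate}[label=\textbf{(H.\arabic*)},ref=(H.\arabic*),leftmargin=*]
\item\label{H1} $\theta_{0j}=\eps_jm_j$, where $m\in\RR_+^p\setminus\{0\}$ is deterministic and $\eps$ is uniform on $\{\pm1\}^p$ and independent of $\xi$.
\item\label{H2} The loss is quadratic and $\xi\sim\calN(0,\sigma^2\Id)$.
\end{enumerate}
Under \ref{H1}, we put $a=\norm{m}_\infty$, so that $I=\{j:m_j=a\}$. The random set $R$ is independent of $\xi$. It contains $I^c$, and it contains each element of $I$ independently with probability $1/2$. We often use that $s\le p\le2d$.

Changing the sign of $\theta_{0j}$ has the same effect on the fitted values as changing the sign of $X_j$. Hence \ref{H1} also covers a \emph{fixed} $\theta_0$ and a random design, independent of $\xi$, whose law is invariant under sign changes of the columns.

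\subsection{Folding convex constraints}
Fix a convex function $G:\RR^N\to\RR$. If $G$ attains its minimum on a closed convex set $K$, let $x(K)$ be the minimizer of smallest Euclidean norm.

\begin{lemma}\label{lem:fold}
Let $K_0$ and $K_j^+,K_j^-$, $1\le j\le k$, be closed convex sets with a common point, such that each $K_j^+\cup K_j^-$ is convex. Put
\[
L_j^+=K_j^+\cap K_j^-,\qquad L_j^-=K_j^+\cup K_j^- .
\]
Suppose that $G$ attains its minimum on $K_0\cap\bigcap_jK_j^{\eps_j}$ for every $\eps\in\{\pm1\}^k$. Then there is a permutation $\pi$ of $\{\pm1\}^k$ such that
\[
x\Bigl(K_0\cap\bigcap_jK_j^{\eps_j}\Bigr)=x\Bigl(K_0\cap\bigcap_jL_j^{\pi(\eps)_j}\Bigr)\qquad\text{for all }\eps .
\]
\end{lemma}

\begin{proof}
Compare points by the lexicographic order of the pairs $(G(x),\norm{x}_2)$, written $\preceq$. Thus $x(K)$ is the unique $\preceq$-smallest point of $K$. Convexity of $G$ and strict convexity of $\norm{\cdot}_2^2$ give
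\begin{equation}\label{eq:segment}
x\preceq x',\ x\ne x'\quad\Longrightarrow\quad x''\prec x'\ \text{ for all $x''$ in the open segment }(x,x').
\end{equation}
Let $K,K'$ be closed convex sets with convex union, on each of which $G$ attains its minimum. We may assume $x(K)\preceq x(K')$. Then $x(K\cup K')=x(K)$. We claim that $x(K')\in K$. This is clear if the two points coincide. Otherwise, the open segment between them avoids $K'$ by \eqref{eq:segment}. It lies in $K\cup K'$, hence in the closed set $K$, and the claim follows. Therefore $x(K\cap K')=x(K')$. So the pairs
\[
\bigl(x(K),x(K')\bigr)\qquad\text{and}\qquad\bigl(x(K\cap K'),x(K\cup K')\bigr)
\]
agree up to order.

Now replace $(K_j^+,K_j^-)$ by $(L_j^+,L_j^-)$ for $j=1,\dots,k$ in turn. At step $j$, fix all signs but $\eps_j$, and let $M=K_0\cap\bigcap_{i<j}L_i^{\eps_i}\cap\bigcap_{i>j}K_i^{\eps_i}$. This set is closed and convex, so the previous paragraph applies to $M\cap K_j^+$ and $M\cap K_j^-$. Each step thus permutes the $2^k$ minimizers.
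\end{proof}

\subsection{Strata and normal cones}
For a set of indices $I$ and a sign vector $\eps$, define
\begin{align*}
\calM(I,\eps)&=\{\theta\in\RR^p:\ \theta_j=\eps_j\norm{\theta}_\infty\text{ for }j\in I\},\\
\calC(I,\eps)&=\{\zeta\in\RR^n:\ \eps_j\dotp{X_j}{\zeta}\ge0\text{ for }j\in I,\ \ \dotp{X_j}{\zeta}=0\text{ for }j\notin I\}.
\end{align*}
If $\theta\in\calM(I,\eps)$ and $\zeta\in\calC(I,\eps)$, then
\begin{equation}\label{eq:holder}
\dotp{\zeta}{X\theta}=\norm{X^\top\zeta}_1\norm{\theta}_\infty .
\end{equation}
Conversely, if $\theta\in\calM(I,\eps)\setminus\{0\}$ has saturation support exactly $I$, then \eqref{eq:holder} forces $\zeta\in\calC(I,\eps)$.

\begin{lemma}\label{lem:cone}
Let $\calZ\subset\RR^n$ be a closed convex set containing $0$, and let $v\in\RR^n$. If $\eps$ is uniform, then $\Pi_{\calC(I,\eps)\cap\calZ}(v)$ has the same law as $\Pi_{\calE_R\cap\calZ}(v)$. In particular, $\Pi_{\calC(I,\eps)}(v)$ has the law of $(\Id-\Pj_R)v$.
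\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:fold} with $G=\norm{v-\cdot}_2^2$, $K_0=\calZ\cap\calE_{I^c}$, and $K_j^\pm=\{\zeta:\pm\dotp{X_j}{\zeta}\ge0\}$ for $j\in I$. Here $L_j^+=X_j^\perp$ and $L_j^-=\RR^n$.
\end{proof}

\section{The law of the error for a general loss}\label{sec:law}

The error $\omega=\theta-\theta_0$ in \eqref{eq:box} ranges over an off-center box. The next theorem replaces it by a centered box with random side lengths.

\begin{theorem}\label{thm:law}
Assume \ref{H1}, and fix any $X$ and any $\xi$.
\begin{enumerate}[label=(\roman*)]
\item Let $\ell$ be convex and $r\ge a$. Then $\thbox_r-\theta_0$ has the same law as the minimum-norm solution $\tom$ of
\begin{equation}\label{eq:folded}
\min_{\omega\in\RR^p}\ \ell(\xi-X\omega)\quad\text{subject to}\quad|\omega_j|\le r-\eps_jm_j,\quad 1\le j\le p .
\end{equation}
\item Let $\ell$ be strictly convex and bounded below, and $\lambda>0$. Let $(\omega^*,t^*)$ minimize $\ell(\xi-X\omega)+\lambda t$ subject to $t\ge a$ and $|\omega_j|\le t-\eps_jm_j$ for all $j$. Then the laws of $\bigl(X(\hth_{\lambda,0}-\theta_0),\norm{\hth_{\lambda,0}}_\infty\bigr)$ and $(X\omega^*,t^*)$ agree on $\RR^n\times(a,\infty)$.
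\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:law}\leavevmode
\begin{enumerate}[label=\arabic*.]
\item Only the signs are random here. By conditioning, the theorem holds for any joint law of $(X,\xi)$ independent of $\eps$.
\item When $r=a$, the half-width $a-\eps_jm_j$ vanishes exactly when $j\in I$ and $\eps_j=1$. The set of coordinates left free in \eqref{eq:folded} is thus distributed as $R$, and we identify it with $R$.
\item For $\theta_0\in\{\pm1\}^p$ and $r=1$, problem \eqref{eq:folded} regresses the noise on a random half of the columns, with coefficients in $[-2,2]$.
\end{enumerate}
\end{remark}

\begin{proof}
(i) Take $G(\omega)=\ell(\xi-X\omega)$, $K_0=\RR^p$ and $K_j^\pm=\{\omega:|\omega_j\pm m_j|\le r\}$. As $m_j\le r$, these sets contain $0$, and
\[
K_j^+\cap K_j^-=\{|\omega_j|\le r-m_j\},\qquad K_j^+\cup K_j^-=\{|\omega_j|\le r+m_j\}.
\]
Lemma~\ref{lem:fold} applies, and a permutation preserves the uniform law.

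(ii) Use the variables $(\omega,t)$, the function $G(\omega,t)=\ell(\xi-X\omega)+\lambda t$, and the sets $K_j^\pm=\{t\ge a,\ |\omega_j\pm m_j|\le t\}$. They contain $(0,a)$, and their intersection and union are $\{t\ge a,\ |\omega_j|\le t\mp m_j\}$. Minimizers exist by coercivity on the constraint sets. By strict convexity of $\ell$, all minimizers over a given convex set share the same $(X\omega,t)$. By Lemma~\ref{lem:fold}, $(X\omega^*,t^*)$ has the law of this pair for the constraints $\norm{\theta_0+\omega}_\infty\le t$ and $t\ge a$. Removing the constraint $t\ge a$ gives the penalized problem. If either of these two convex problems has optimal $t>a$, they have the same solutions.
\end{proof}

\section{Oracle inequalities for anti-sparse linear regression}\label{sec:lin}

From now on, the loss is quadratic.

\subsection{The constrained estimator}
Since the box in \eqref{eq:folded} is centered, $X\tom$ is an odd function of the noise. This symmetry is absent from the original problem, and it yields comparisons with no loss in the constants.

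\begin{theorem}\label{thm:box}
Assume \ref{H1}, let $X$ be arbitrary, and put $h=X(\thbox_a-\theta_0)$.
\begin{enumerate}[label=(\roman*)]
\item Under \ref{H2}, for every convex $\phi:\RR^n\to\RR_+$, every $v\in\RR^n$ and every $t>0$,
\[
\EE\,\phi(h)\le\EE\,\phi(\Pj_R\xi),\qquad
\PP\bigl(|\dotp{v}{h}|\ge t\bigr)\le\PP\bigl(|\dotp{v}{\Pj_R\xi}|\ge t\bigr).
\]
Both become equalities in the limit where $m$ is multiplied by a factor tending to infinity.
\item If the noise only satisfies $\EE\,\xi\xi^\top\preceq\sigma^2\Id$, then
\[
\EE\norm{h}_2^2\le\sum_{j=1}^p\sum_{\pm}\min\Bigl\{\frac{\sigma^2}{2},\ \sigma\norm{X_j}_2\,(a\pm m_j)\Bigr\}\le\sigma^2\Bigl(p-\frac s2\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}[label=\arabic*.]
\item By (i), the supremum of the prediction risk over the amplitude is exactly $\sigma^2\EE\rank(X_R)$. For every injective design this equals $\sigma^2(p-s/2)$.
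\item If $X$ is injective, we may compose $\phi$ with $X^+$. This compares $\thbox_a-\theta_0$ with $X_R^+\xi$ in any norm. For instance, suppose that the rows of $X$ are i.i.d.\ $\calN(0,\Sigma)$ with $\Sigma$ invertible and $n\ge p+2$. By the formula for the mean of an inverse Wishart matrix, the supremum over the amplitude of the out-of-sample risk $\EE\norm{\Sigma^{1/2}(\thbox_a-\theta_0)}_2^2$ is $\sigma^2\EE\bigl[|R|/(n-|R|-1)\bigr]$, whatever $\Sigma$.
\item The first bound in (ii) shows that nearly saturated entries bring nearly the same saving.
\end{enumerate}
\end{remark}

\begin{proof}
By Theorem~\ref{thm:law}, we may replace $h$ by $X\tom$. Condition on $\eps$, put $b_j=a-\eps_jm_j$, and let $K=\{X\omega:|\omega_j|\le b_j\text{ for all }j\}$. This is a symmetric compact convex subset of the range of $X_R$, and $X\tom=\Pi_K(\xi)=\Pi_K(\Pj_R\xi)$.

(i) The map $\Pi_K$ is odd and $1$-Lipschitz. Lemma~\ref{lem:cx}, applied in the range of $X_R$, gives the first inequality. The function $\xi\mapsto\dotp{v}{\Pi_K(\xi)}$ is odd and $\norm{\Pj_Rv}_2$-Lipschitz, so Lemma~\ref{lem:prob}(i) gives the second. For each $(\eps,\xi)$, we have $\Pi_K(\xi)=\Pj_R\xi$ once the amplitude is large enough. Fatou's lemma then gives equality in the limit.

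(ii) As $0\in K$, we have $\norm{X\tom}_2^2\le\norm{\xi}_2^2-\norm{\xi-X\tom}_2^2$. Let $A=\{j:2b_j\norm{X_j}_2>\sigma\}$ and $\zeta=(\Id-\Pj_A)\xi$. Then
\[
\norm{\xi-X\tom}_2^2\ge2\dotp{\zeta}{\xi-X\tom}-\norm{\zeta}_2^2\ge\norm{\zeta}_2^2-2\sum_{j\notin A}b_j|\dotp{X_j}{\zeta}| .
\]
Hence $\norm{X\tom}_2^2\le\norm{\Pj_A\xi}_2^2+2\sum_{j\notin A}b_j|\dotp{X_j}{\zeta}|$. The expectation over $\xi$ is at most $\sum_j\min\{\sigma^2,2\sigma b_j\norm{X_j}_2\}$. Averaging over $\eps$ gives the first bound. In it, the $s$ terms with $a-m_j=0$ vanish, and the other $2p-s$ are at most $\sigma^2/2$.
\end{proof}

\subsection{Oracle inequality for the penalized estimator and the EWA}
In this subsection the model may be misspecified: $y=f+\xi$ with an arbitrary $f\in\RR^n$. We begin with a deterministic bound of a standard type \cite{OH,BelShape,DGP}.

\begin{proposition}\label{prop:det}
Let $\lambda,\beta\ge0$, let $\theta\in\calM(I,\eps)$, and let $\zeta\in\calC(I,\eps)$ satisfy $\norm{X^\top\zeta}_1=\lambda$. Then
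\begin{equation}\label{eq:det}
\norm{X\hth_{\lambda,\beta}-f}_2^2\le\norm{X\theta-f}_2^2+\norm{\xi-\zeta}_2^2+2p\beta .
\end{equation}
Moreover, $\norm{X(\hth_{\lambda,\beta}-\hth_{\lambda,0})}_2^2\le p\beta$ for all $\lambda,\beta\ge0$.
\end{proposition}

\begin{proof}
Write $\hth=\hth_{\lambda,\beta}$, $z=y-X\hth$ and $h=X(\hth-\theta)$. Lemma~\ref{lem:kkt} gives $\dotp{z}{h}\ge\lambda\norm{\hth}_\infty-\lambda\norm{\theta}_\infty-p\beta$. By \eqref{eq:holder}, $\dotp{\zeta}{h}\le\lambda\norm{\hth}_\infty-\lambda\norm{\theta}_\infty$. Therefore
\begin{equation}\label{eq:mono}
\dotp{z-\zeta}{h}\ge-p\beta .
\end{equation}
Since $z=\xi-(X\hth-f)$, we get
\[
\norm{X\hth-f}_2^2-\norm{X\theta-f}_2^2=2\dotp{X\hth-f}{h}-\norm{h}_2^2\le2\dotp{\xi-\zeta}{h}-\norm{h}_2^2+2p\beta ,
\]
which implies \eqref{eq:det}. Inequality \eqref{eq:mono} only used $\norm{X^\top\zeta}_1\le\lambda$ and $\dotp{\zeta}{X\theta}\ge\lambda\norm{\theta}_\infty$. By Lemma~\ref{lem:kkt}, these hold for $\theta=\hth_{\lambda,0}$ and $\zeta=y-X\theta$. In that case $z-\zeta=-h$, which gives the last claim.
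\end{proof}

\begin{remark}
We cannot start instead from the general inequality of \cite[Section~3.2]{LFC}. Its proof needs, for each $\omega$ orthogonal to the model subspace, a subgradient $\eta$ with $\dotp{\eta}{\omega}=\norm{\omega}_\infty$. At $\theta_0=(1,\dots,1)$ with $p\ge3$, there is none for $\omega=(1-p,1,\dots,1)$. The inequality itself fails at this point for $p\ge10$. Take $X=\Id$, $\xi=(-1,0,\dots,0)$, $\lambda=2$, and their parameter $\tau=2$. The first entry of $\hth_{\lambda,0}$ is zero, so the squared error is at least $1$, while the stated remainder is at most $9/p$.
\end{remark}

It remains to choose $\lambda$ without knowing the signs. To allow the saturation support to be unknown too, we let it be random in the next theorem. Each index $j$ belongs to $I$ independently with probability $q_j$, we put $s=\sum_jq_j$, and $R$ is built from $I$ as before. Thus $R$ contains each $j$ independently with probability $1-q_j/2$, and still $\EE|R|=d=p-s/2$. Define
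\[
\Lambda(A)=\norm{X^\top(\Id-\Pj_A)\xi}_1 .
\]

\begin{theorem}\label{thm:soi}
Assume \ref{H2}, and let $X$ be arbitrary. Let $\eps$ be uniform, with $I$, $\eps$ and $\xi$ independent. Fix $u>\log6$, and let $\lambda$ be a quantile of order $2e^{-u}$ of $\Lambda(R)$, that is,
\[
\PP(\Lambda(R)<\lambda)\le2e^{-u}\le\PP(\Lambda(R)\le\lambda).
\]
Then, with probability at least $1-6e^{-u}$, simultaneously for all $f\in\RR^n$ and all $\beta\ge0$,
\begin{equation}\label{eq:soi}
\norm{X\hth_{\lambda,\beta}-f}_2^2\le\inf_{\theta\in\calM(I,\eps)}\norm{X\theta-f}_2^2+\sigma^2\bigl(d+6\sqrt{du}+17u\bigr)+2p\beta .
\end{equation}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}[label=\arabic*.]
\item The mean $f$ may depend on $(I,\eps)$. In particular, it may be $X\theta_0$ for any $\theta_0\in\calM(I,\eps)$.
\item The parameter $\lambda$ is deterministic and can be approximated by simulation. A fixed $I$ corresponds to $q_j\in\{0,1\}$. If $q_j=s/p$ for all $j$, then $\lambda$ depends only on $(X,\sigma,s,u)$.
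\item As $p\le2d$, the term $2p\beta$ is negligible as soon as $\beta=o(\sigma^2)$. In our normalization, $\sigma^2$ is the Bayesian temperature.
\item For a general design, $\Lambda(R)$ need not concentrate. The proof shows instead that a low quantile is good enough, at the price of adding $O(\sqrt{du})$ columns to $R$.
\end{enumerate}
\end{remark}

\begin{proof}
Write $\calC=\calC(I,\eps)$, $\calZ=\{z:\norm{X^\top z}_1\le\lambda\}$ and $\zeta=\Pi_{\calC\cap\calZ}(\xi)$. By Proposition~\ref{prop:det}, it is enough to show that $\norm{X^\top\zeta}_1=\lambda$ and to bound $\norm{\xi-\zeta}_2$. We apply Lemma~\ref{lem:cone} conditionally on $(I,\xi)$.

\emph{Step 1: the constraint is active.} If $\norm{X^\top\zeta}_1<\lambda$, then $\zeta$ is a local, hence global, minimizer of the distance to $\xi$ on $\calC$. In that case $\norm{X^\top\Pi_\calC(\xi)}_1<\lambda$. By Lemma~\ref{lem:cone}, this event has probability $\PP(\Lambda(R)<\lambda)\le2e^{-u}$. By the same lemma, $\norm{\xi-\zeta}_2$ has the law of $\dist(\xi,\calE_R\cap\calZ)$, which we now bound.

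\emph{Step 2: enlarging $R$.} Let $\calG$ be the family of deterministic sets $A$ such that $\PP(\Lambda(A)\le\lambda)\ge e^{-u}$. We have $2e^{-u}\le\PP(\Lambda(R)\le\lambda)\le\PP(R\in\calG)+e^{-u}$, so $\PP(R\in\calG)\ge e^{-u}$.

The family $\calG$ is closed under taking supersets. Indeed, for $A\subset A'$,
\[
(\Id-\Pj_A)\xi=(\Id-\Pj_{A'})\xi+(\Pj_{A'}-\Pj_A)\xi
\]
is a sum of two independent Gaussian vectors. Since $\calZ$ is symmetric and convex, Lemma~\ref{lem:prob}(iv) gives $\PP(\Lambda(A)\le\lambda)\le\PP(\Lambda(A')\le\lambda)$.

Let $H$ be the Hamming distance from $R$ to $\calG$. It vanishes with probability at least $e^{-u}$, so the lower tail in Lemma~\ref{lem:prob}(ii) yields $\EE H\le\sqrt{pu/2}\le\sqrt{du}$. By the upper tail, outside an event of probability $2e^{-u}$, we have $H\le2\sqrt{du}$ and $|R|\le d+\sqrt{du}$. Let $R'$ be the union of $R$ with a nearest element of $\calG$, chosen as a function of $R$. Then $R'\in\calG$, and outside that event
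\begin{equation}\label{eq:Rprime}
|R'|\le d+3\sqrt{du}\le\bigl(\sqrt d+\tfrac32\sqrt u\bigr)^2 .
\end{equation}

\emph{Step 3: the noise.} Condition on a value of $R$ for which \eqref{eq:Rprime} holds. As $\calE_{R'}\subset\calE_R$,
\[
\dist(\xi,\calE_R\cap\calZ)^2\le\norm{\Pj_{R'}\xi}_2^2+\psi(\xi)^2,\qquad
\psi(\xi)=\dist\bigl((\Id-\Pj_{R'})\xi,\ \calE_{R'}\cap\calZ\bigr).
\]
The function $\psi$ is $1$-Lipschitz. It vanishes with probability at least $e^{-u}$, because $R'\in\calG$. The lower tail in Lemma~\ref{lem:prob}(i) thus gives $\EE\psi\le\sigma\sqrt{2u}$. By the upper tail, outside an event of probability $2e^{-u}$,
\[
\psi(\xi)\le2\sigma\sqrt{2u},\qquad
\norm{\Pj_{R'}\xi}_2\le\sigma\bigl(\sqrt{|R'|}+\sqrt{2u}\bigr)\le\sigma\bigl(\sqrt d+3\sqrt u\bigr).
\]
The squares add up to at most $\sigma^2(d+6\sqrt{du}+17u)$. The three steps exclude a total probability of at most $6e^{-u}$.
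\end{proof}

\subsection{An explicit tuning rule}
We return to model \eqref{eq:obs}. The right value of $\lambda$ depends on the design in a complicated way, but the right size of the residual does not. This suggests tuning by the classical discrepancy principle.

The residual $y-X\hth_{\lambda,0}$ is the projection of $y$ onto $\{z:\norm{X^\top z}_1\le\lambda\}$. Hence $\norm{\Pj(y-X\hth_{\lambda,0})}_2$ varies continuously from $0$ to $\norm{\Pj y}_2$ as $\lambda$ runs over $[0,\infty)$. Given $u>0$, we can therefore choose $\widehat\lambda$ such that
\begin{equation}\label{eq:rule}
\norm{\Pj(y-X\hth_{\widehat\lambda,0})}_2=\min\{\rho,\norm{\Pj y}_2\},\qquad
\rho^2=\sigma^2\bigl(\rank(X)-d-4\sqrt{du}\bigr)_+ .
\end{equation}

\begin{theorem}\label{thm:tuning}
Assume \ref{H1} and \ref{H2}, and let $X$ be arbitrary. With probability at least $1-3e^{-u}$, for all $\beta\ge0$,
\[
\norm{X(\hth_{\widehat\lambda,\beta}-\theta_0)}_2\le\sigma\bigl(d+7\sqrt{du}+2u\bigr)^{1/2}+\sqrt{p\beta}.
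\]
This remains true if the integer $s$ used to define $d=p-s/2$ is only a lower bound for $|I|$.
\end{theorem}

\begin{proof}
By the last claim of Proposition~\ref{prop:det}, we may take $\beta=0$. Write $\hth=\hth_{\widehat\lambda,0}$, $z=y-X\hth$ and $h=X(\hth-\theta_0)$, so that $\Pj\xi=\Pj z+h$.

Let $\zeta=\Pi_{\calC(I,\eps)}(\Pj\xi)$. By Lemma~\ref{lem:cone}, $\norm{\zeta}_2^2$ has the law of $\norm{(\Pj-\Pj_R)\xi}_2^2$. Given $R$, this is $\sigma^2\chi^2_k$ with $\rank(X)-|R|\le k\le2d$. Also $\EE|R|\le d$, so $|R|\le d+\sqrt{du}$ with probability at least $1-e^{-u}$. By Lemma~\ref{lem:prob}(iii) and $2\sqrt2<3$, with probability at least $1-3e^{-u}$,
\begin{equation}\label{eq:good}
\norm{\zeta}_2^2>\sigma^2\bigl(\rank(X)-d-4\sqrt{du}\bigr),\qquad
\norm{\Pj\xi}_2^2\le\sigma^2\bigl(\rank(X)+3\sqrt{du}+2u\bigr).
\end{equation}
It suffices to show that $\norm{h}_2^2\le\norm{\Pj\xi}_2^2-\rho^2$ on this event.

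If $\rho=0$, then $h=\Pj\xi$ and we are done. Otherwise $\norm{\zeta}_2>\rho$ by \eqref{eq:good}. For any $\theta$ with $\norm{\theta}_\infty\le a$, \eqref{eq:holder} gives $\dotp{\zeta}{X(\theta_0-\theta)}\ge0$, whence
\[
\dotp{\zeta}{\Pj(y-X\theta)}\ge\dotp{\zeta}{\Pj\xi}=\norm{\zeta}_2^2 .
\]
So $\norm{\Pj(y-X\theta)}_2>\rho$ for all such $\theta$, including $\theta=0$. By \eqref{eq:rule}, it follows that $\norm{\Pj z}_2=\rho$ and $\norm{\hth}_\infty>a$. Lemma~\ref{lem:kkt} now gives $\dotp{\Pj z}{h}=\dotp{z}{h}\ge\widehat\lambda(\norm{\hth}_\infty-a)\ge0$. Hence $\norm{\Pj\xi}_2^2\ge\rho^2+\norm{h}_2^2$.
\end{proof}

\subsection{Application to binary vectors}\label{subsec:signs}
Let $\theta_0$ be uniform on $\{\pm1\}^p$ and independent of $\xi$. We decode it by the signs of $\thbox_1$, and say that there is an error at $j$ if $\theta_{0j}(\thbox_1)_j\le0$.

\begin{corollary}\label{cor:signs}
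Let $X$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item For any law of the noise,
\[
\PP(\text{no error})=\PP\bigl(\norm{X_R^+\xi}_\infty<1\bigr).
\]
\item Let $\delta_j$ be the distance from $X_j$ to the span of the columns in $R\setminus\{j\}$. Under \ref{H2},
\[
\PP(\text{error at }j)\le\EE\,\tail(\delta_j/\sigma).
\]
\item Under \ref{H2}, if $X$ is in general position, then \eqref{eq:box} has a unique solution outside an event of probability at most $\PP(|R|\ge n)$.
\end{enumerate}
\end{corollary}

The bound in (ii) is the error rate of the least squares (zero-forcing) decoder when a random half of the other symbols is revealed. It extends to every design, in finite samples, the asymptotic upper bound of \cite{TXH} for i.i.d.\ Gaussian matrices. Assertion (iii) bounds the effect of our convention on ties when $p>n$.

\begin{proof}
There is an error at $j$ exactly when $|(\thbox_1-\theta_0)_j|\ge1$. By Theorem~\ref{thm:law}, the set of errors has the law of $\{j:|\tom_j|\ge1\}$, where $\tom$ is the minimum-norm minimizer of $\norm{\xi-X\omega}_2$ over the vectors supported in $R$ with $\norm{\omega}_\infty\le2$. Without the last constraint, this minimizer would be $X_R^+\xi$.

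(i) If $\norm{X_R^+\xi}_\infty\le2$, then $\tom=X_R^+\xi$. The same holds if $\norm{\tom}_\infty<2$, by \eqref{eq:segment}. So $\norm{\tom}_\infty<1$ if and only if $\norm{X_R^+\xi}_\infty<1$.

(ii) Condition on $R$. If $j\notin R$, then $\tom_j=0$. If $j\in R$ and $\delta_j>0$, then $\tom_j=\dotp{v}{X\tom}$ with $v=(\Id-\Pj_{R\setminus\{j\}})X_j/\delta_j^2$. This is an odd and $\delta_j^{-1}$-Lipschitz function of $\xi$. By Lemma~\ref{lem:prob}(i), $|\tom_j|\ge1$ has probability at most $2\tail(\delta_j/\sigma)$, a bound which is trivial when $\delta_j=0$. Finally, the event $\{j\in R\}$ has probability $1/2$ and is independent of $\delta_j$.

(iii) We may assume $p>n$. All solutions have the same residual $z$. If $z\ne0$, then at most $n-1$ columns are orthogonal to $z$, and these are linearly independent. Every other entry of a solution equals $\sign\dotp{X_j}{z}$, so the solution is unique. By Theorem~\ref{thm:law}, $\PP(z=0)=\PP(\xi=X\tom)\le\PP(|R|\ge n)$.
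\end{proof}

For Gaussian designs with $n/p$ bounded away from $1/2$, Hu and Lu \cite{HuLu} proved that the number of errors is asymptotically Poisson. The next result shows how close to $n=p/2$ this remains true at the recovery threshold, and what replaces it.

\begin{corollary}\label{cor:poisson}
Assume \ref{H2}, and let $X$ have i.i.d.\ $\calN(0,1)$ entries, independent of $(\theta_0,\xi)$. Let $p\to\infty$, with $\nu=n-p/2>0$ and $\sigma$ such that
\[
\frac{\sqrt p\,\log p}{2\nu}\to c\in[0,\infty),\qquad p\,\tail(\sqrt\nu/\sigma)\to\kappa\in(0,\infty).
\]
Then, for any choice of solution of \eqref{eq:box}, the number of errors converges in law to a Poisson variable with random mean $\kappa e^{cZ}$, where $Z\sim\calN(0,1)$.
\end{corollary}

\begin{proof}
Write $|R|=p/2+\sqrt p\,Z_p/2$, so that $Z_p\to Z$ in law. As $\nu/\sqrt p\to\infty$, we have $\PP(|R|\ge n)\to0$, and ties are negligible by Corollary~\ref{cor:signs}(iii). Given $R$ with $|R|<n$, Lemma~\ref{lem:prob}(v) shows that the entries of $X_R^+\xi$ in $R$ are jointly distributed as $\sigma g_j/\sqrt W$. Here the $g_j$ are standard normal, $W\sim\chi^2_{n-|R|+1}$, and all are independent. Given $(R,W)$, the number of entries of modulus at least $t$ is therefore binomial with parameters $|R|$ and $2\tail(t\sqrt W/\sigma)$.

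We have $W=\nu-\sqrt p\,Z_p/2+O_\PP(\sqrt\nu)$. The hypotheses give $\nu/\sigma^2\sim2\log p$ and $(\log p)/\sqrt\nu\to0$. Hence $W/\nu\to1$ in probability, and $(\nu-W)/(2\sigma^2)\to cZ$ in law. Since $\tail(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ as $x\to\infty$, we obtain, in law,
\[
2|R|\,\tail(\sqrt W/\sigma)\to\kappa e^{cZ},\qquad 2|R|\,\tail(2\sqrt W/\sigma)\to0 .
\]
By the second limit, $\tom=X_R^+\xi$ with probability tending to one. The first limit and the Poisson approximation of the binomial law finish the proof.
\end{proof}

\subsection{Discussion of optimality}
We now show that the term $\sigma^2d$ cannot be lowered by a better tuning. For $t>0$, let $\hth^{\,t}_{\lambda,\beta}$ be the estimator \eqref{eq:est} computed from $y=tX\theta_0+\xi$.

\begin{theorem}\label{thm:lower}
Assume \ref{H1} and \ref{H2}, and let $X$ be arbitrary. The variable $\Delta=\dist(\xi,\calC(I,\eps))^2$ has the law of $\norm{\Pj_R\xi}_2^2$. On an event of probability $\PP(\rank(X_R)<\rank(X))$, for every $\beta_0\in[0,\infty)$,
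\[
\lim_{t\to\infty}\ \inf_{\lambda\ge0,\ 0\le\beta\le\beta_0}\norm{X(\hth^{\,t}_{\lambda,\beta}-t\theta_0)}_2^2=\Delta .
\]
\end{theorem}

\begin{proof}
Let $\zeta=\Pi_{\calC(I,\eps)}(\xi)$ and $\lambda_*=\norm{X^\top\zeta}_1$. By Lemma~\ref{lem:cone}, $(\Delta,\lambda_*)$ has the law of $(\norm{\Pj_R\xi}_2^2,\Lambda(R))$. Almost surely, $\Lambda(R)>0$ if and only if $\Pj_R\ne\Pj$. So the event $\{\lambda_*>0\}$ has the stated probability, and we work on it. Proposition~\ref{prop:det}, with $\lambda=\lambda_*$, $\beta=0$ and $\theta=t\theta_0$, shows that the infimum is at most $\Delta$ for every $t$.

For the converse, take $t_k\to\infty$, $\lambda_k\ge0$ and $\beta_k\le\beta_0$ such that the corresponding estimators $\hth_k$ have bounded prediction errors. Their residuals are $z_k=\xi-X(\hth_k-t_k\theta_0)$. Thus $(z_k)$ is bounded, and $X\hth_k/t_k\to X\theta_0$. By Lemma~\ref{lem:kkt} and H\"older's inequality,
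\[
\dotp{z_k}{X\hth_k}\ge\norm{X^\top z_k}_1\norm{\hth_k}_\infty-p\beta_0\ge\norm{X^\top z_k}_1\,\frac{\dotp{\zeta}{X\hth_k}}{\lambda_*}-p\beta_0 .
\]
Divide by $t_k$, and note that $\dotp{\zeta}{X\theta_0}=\lambda_*\norm{\theta_0}_\infty$ by \eqref{eq:holder}. Every cluster point $z$ of $(z_k)$ then satisfies $\dotp{z}{X\theta_0}\ge\norm{X^\top z}_1\norm{\theta_0}_\infty$, and so lies in $\calC(I,\eps)$. As the squared error is $\norm{\xi-z_k}_2^2$, its lower limit is at least $\Delta$.
\end{proof}

\begin{example}[Designs in general position]
Let $X$ be in general position with $\min(n,p)>d$. By Hoeffding's inequality, the event excluded in Theorem~\ref{thm:lower} has probability
\[
\PP\bigl(|R|\ge\min(n,p)\bigr)\le\exp\bigl(-2(\min(n,p)-d)^2/s\bigr).
\]
Moreover, $\Delta/\sigma^2$ is a $\chi^2$ variable with $\min(n,|R|)$ degrees of freedom. Suppose that $(\min(n,p)-d)/\sqrt s\to\infty$, which for $p\le n$ just means $s\to\infty$. Then $\Delta/(\sigma^2d)\to1$ in probability. Together with Theorems~\ref{thm:soi} and~\ref{thm:tuning}, this shows that the best averaged prediction error that the estimators \eqref{eq:est} can guarantee at all amplitudes is
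\[
(1+o_\PP(1))\,\frac{\sigma^2}{n}\Bigl(p-\frac s2\Bigr).
\]
This holds uniformly over such designs, however ill-conditioned, and it includes underdetermined ones with $p-s/2<n<p$. It is a statement about $\ell_\infty$ regularization, not a minimax bound over all estimators. We claim no matching lower bound when $d>n$.
\end{example}

\begin{example}[Exceptional sign patterns]\label{ex:signs}
Let $n=p$, let $X$ be invertible, and fix $\theta_0=-(1,\dots,1)$. The proof of Theorem~\ref{thm:lower} applies to this fixed pattern. When $\lambda_*=0$, one uses any nonzero element of $\calC(I,\eps)$ in place of $\zeta$ in its second half. The limiting error has mean $\sigma^2$ times the statistical dimension of the cone $X\RR_+^p$, which is the polar of $\calC(I,\eps)$.

If $X$ is the lower triangular matrix of ones, this cone is $\{0\le x_1\le\dots\le x_p\}$. Its statistical dimension is $\frac12\sum_{k\le p}1/k$ \cite{ALMT}. For the design $(X^\top)^{-1}$ we get the dual cone, whose statistical dimension is $p-\frac12\sum_{k\le p}1/k$. For a fixed sign pattern, saturation can thus remove almost all of the least squares risk, or almost none of it. For both designs, the average over the patterns is $\sigma^2p/2$.
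\end{example}

\appendix
\section{Pre-requisites from probability}\label{sec:prob}

\begin{lemma}\label{lem:prob}
Let $\xi\sim\calN(0,\sigma^2\Id)$ in $\RR^n$, and let $t,u>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\psi$ is $L$-Lipschitz, then $\PP(\pm(\psi(\xi)-\EE\psi(\xi))\ge t)\le e^{-t^2/(2L^2\sigma^2)}$. If $\psi$ is also odd, then $\PP(|\psi(\xi)|\ge t)\le2\tail(t/(L\sigma))$.
\item If $H$ is a function of $p$ independent variables and changes by at most $1$ when one of them changes, then $\PP(\pm(H-\EE H)\ge t)\le e^{-2t^2/p}$.
\item Each of the events $\{\chi^2_k<k-2\sqrt{ku}\}$ and $\{\chi^2_k>k+2\sqrt{ku}+2u\}$ has probability at most $e^{-u}$.
\item If $g$ is a centered, possibly degenerate, Gaussian vector and $\calZ$ is a closed symmetric convex set, then $\PP(g+v\in\calZ)\le\PP(g\in\calZ)$ for every $v$.
\item Let $Y\in\RR^{n\times k}$, $1\le k\le n$, have i.i.d.\ $\calN(0,1)$ entries independent of $\xi$. Then $Y^+\xi$ has the law of $\sigma g/\sqrt W$, where $g\sim\calN(0,\Id_k)$ and $W\sim\chi^2_{n-k+1}$ are independent.
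\end{enumerate}
\end{lemma}

For (i) and (ii), see \cite{BLM}. The second part of (i) is the Gaussian isoperimetric inequality, since $0$ is a median of $\psi(\xi)$. Assertion (iii) is \cite[Lemma~1]{LM}, and (iv) is Anderson's inequality \cite{And}. In (v), $Y^+\xi$ is rotation invariant, and its squared norm has the law of $\sigma^2g^\top(Y^\top Y)^{-1}g$. This is the law of $\sigma^2\norm{g}_2^2/W$ by \cite[Theorem~3.2.12]{Mui}.

The next lemma is also known; see \cite{Har,EL} for such comparisons. We recall the martingale argument, which goes back to Maurey.

\begin{lemma}\label{lem:cx}
Let $g\sim\calN(0,\sigma^2\Id)$ in a Euclidean space, and let $T$ be an odd $1$-Lipschitz map of that space into itself. Then $\EE\phi(T(g))\le\EE\phi(g)$ for every convex $\phi\ge0$.
\end{lemma}

\begin{proof}
We may take $\sigma=1$. Let $B$ and $B'$ be independent standard Brownian motions. For $t<1$, the map $T_t(x)=\EE\,T(x+B_{1-t})$ is smooth and $1$-Lipschitz, and $T_0(0)=0$ by oddness. It\^o's formula gives $T(B_1)=\int_0^1H_t\,dB_t$, where $H_t=DT_t(B_t)$ has operator norm at most $1$. By L\'evy's characterization,
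\[
T(B_1)+\int_0^1(\Id-H_tH_t^\top)^{1/2}\,dB'_t
\]
is a standard Gaussian vector. Its conditional mean given $B$ is $T(B_1)$, so Jensen's inequality applies.
\end{proof}

\section{Optimality conditions at positive temperature}\label{sec:kkt}

The following lemma lets us treat the two estimators in \eqref{eq:est} at once. It rests on the integration by parts identities of \cite{DGP,LFC}.

\begin{lemma}\label{lem:kkt}
Let the loss be quadratic and $\lambda,\beta\ge0$. Put $\hth=\hth_{\lambda,\beta}$ and $z=y-X\hth$. Then
\[
\norm{X^\top z}_1\le\lambda,\qquad\dotp{z}{X\hth}\ge\lambda\norm{\hth}_\infty-p\beta .
\]
\end{lemma}

\begin{proof}
If $\lambda=0$ or $\beta=0$, this follows from $X^\top z\in\lambda\,\partial\norm{\cdot}_\infty(\hth)$. Otherwise, let $\theta$ have density proportional to $e^{-V/\beta}$. This density is locally Lipschitz, and both it and its gradient decay exponentially. Integrating by parts along each coordinate gives
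\[
\EE\,\nabla V(\theta)=0,\qquad\EE\dotp{\nabla V(\theta)}{\theta}=p\beta .
\]
Almost everywhere, $\nabla V(\theta)=-X^\top(y-X\theta)+\lambda\eta(\theta)$, where $\norm{\eta(\theta)}_1\le1$ and $\dotp{\eta(\theta)}{\theta}=\norm{\theta}_\infty$. The first identity reads $X^\top z=\lambda\,\EE\,\eta(\theta)$, which proves the first claim. The second identity and Jensen's inequality give
\[
p\beta=-\dotp{y}{X\hth}+\EE\norm{X\theta}_2^2+\lambda\,\EE\norm{\theta}_\infty\ge-\dotp{z}{X\hth}+\lambda\norm{\hth}_\infty .\qedhere
\]
\end{proof}

\end{document}
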